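# Byzantine Population SGD: Near-Optimal Speedup among Anonymous Agents Who May Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

The PopSGD theorem says that $n$ anonymous agents meeting in random pairs can minimize an $\ell$-strongly convex function to error $O(\sigma^2/(\ell T))$ in $T$ interactions. It requires $T\gtrsim n^2\kappa$, where $\kappa$ is the condition number, and it fails if a single agent lies.

We determine, up to logarithmic factors, the best rate in this model when $b$ agents are Byzantine. The error is multiplied by $1+b$ under bounded gradient variance, and by $1+b^2/n$ under light-tailed noise. In the second case, linear speedup therefore survives about $\sqrt n$ malicious agents, and no more. Our protocol attains these rates at every honest agent after $\widetilde O(n\sqrt\kappa)$ interactions. It uses no identifiers, leader, global time or bound on the gradients, and each message is two vectors and a counter. The lower bounds hold even with a trusted server. The main new tool is a form of gradient descent, with one step size per time scale, that withstands adaptive errors without identifying their source.

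## 1 Introduction

Among thousands of cheap devices, some will be broken or hostile. How many of these can decentralized stochastic gradient descent (SGD) absorb before it loses its speedup, if the devices cannot even tell one another apart?

We study this question in the population model (Angluin et al., 2006), where anonymous agents interact in uniformly random pairs. In the PopSGD protocol of Nadiradze et al. (2019), the two partners take gradient steps and average their models. For an $L$-smooth, $\ell$-strongly convex objective with $\kappa=L/\ell$, their Theorem 4.1 bounds the error after $T$ interactions by

$$
O\left(\frac{\sigma^2}{\ell T}+\frac{n^2\kappa M^2}{\ell T^2}\right), \tag{1.1}
$$

plus a term for the initial distance. Here $\sigma^2$ and $M^2$ bound the variance and second moment of the stochastic gradients. The first term expresses linear speedup, and it dominates once $T\gtrsim n^2\kappa M^2/\sigma^2$. The guarantee needs every agent to be honest: by reporting a distant model, one agent can move its partner anywhere.

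With a trusted server, such attacks are well understood. Alistarh, Allen-Zhu and Li (2018) obtain nearly optimal statistical rates by keeping a record for each worker and expelling those whose records drift. A population has no server and no names to attach records to. A liar caught in one interaction is a stranger in the next.

We show that expulsion is unnecessary. Our protocol, Robust PopSGD, has error

$$
\frac{\sigma^2}{\ell T}\Big(O(1)+\widetilde O(b)\Big)
\quad\text{or}\quad
\frac{\sigma^2}{\ell T}\Big(O(1)+\widetilde O(b^2/n)\Big)
$$

against $b$ Byzantine agents, under bounded variance and light tails respectively. Both bounds are optimal up to the logarithms multiplying the fault term.

The obstacle is that a small bias can be repeated. Suppose a fraction $\beta$ of the agents lie. Even with light tails, a robust average of minibatch gradients of size $B$ can be off by about $\beta\sigma/\sqrt B$. If this error points the same way in all $\sqrt\kappa$ iterations of an accelerated method, it costs a factor $\sqrt\kappa$ over the optimal rate. We instead re-estimate the sum of the gradients over dyadic blocks of iterations, and give longer blocks slightly smaller step sizes. The differences between step sizes create negative terms in the regret, which absorb the adversary's errors at every scale (Lemma 4.4).

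**Related Work.** Without faults, Koloskova et al. (2020) removed the second-moment assumption for gossip SGD, and Takezawa et al. (2026) sharpened the dependence on the topology. Their bounds retain a term quadratic in $1/T$, as in (1.1). Even et al. (2024) analyze asynchronous variants. Sun and Yuan (2026) and Kluger et al. (2026) obtain nearly optimal accelerated rates in synchronous gossip, also for heterogeneous data. Tyurin and Richtárik (2024) use a pivot node and spanning trees. These results assume honest nodes.

With a server, Yin et al. (2018) and Alistarh, Allen-Zhu and Li (2018) established the $\beta^2$ dependence. Karimireddy et al. (2021) showed the danger of attacks coordinated over time, and countered them with clipping and momentum. Shi et al. (2025) combine robust aggregation with acceleration. Serverless methods include averaging agreement (El-Mhamdi et al., 2021), ClippedGossip (He et al., 2022) and MoNNA (Farhadkhani et al., 2023). These rely on distinguishable senders or synchronous rounds. In the population model, Angluin et al. (2008) tolerate $o(\sqrt n)$ Byzantine agents for approximate majority. We know of no earlier Byzantine-tolerant optimization guarantee with linear speedup in this model.

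Several of our components are borrowed:

- The clock is the one used by PopSGD, due to Alistarh, Aspnes and Gelashvili (2018). We analyze it under attack with an exponential potential in the style of Peres et al. (2015).
- The averaging step combines ClippedGossip with the shrinking ranges of approximate agreement (Dolev et al., 1986).
- We use linear coupling (Allen-Zhu and Orecchia, 2017), restarts (Ghadimi and Lan, 2013a), and the median trick of Nemirovski and Yudin (1983).
- Dyadic partial sums come from differential privacy (Dwork et al., 2010; Chan et al., 2011; Kairouz et al., 2021). There the errors are independent and centered. The scale-dependent step sizes that handle adversarial errors are, to our knowledge, new.

## 2 Preliminaries

**The Population Model with Faults.** At each step, an ordered pair $(i,j)$ is drawn uniformly from $[n]^2$, independently of everything else. The two agents exchange messages, and each may draw one stochastic gradient. As in PopSGD, self-interactions are allowed and states may hold real numbers. Parallel time is the number of steps divided by $n$.

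An unknown set of at most $b$ agents, fixed before the execution, is Byzantine. These agents collude and send arbitrary messages. They know the objective and the entire history, including all honest states. They do not know future pairs or samples that have not yet been drawn. Write $\beta=b/n$.

**Stochastic Optimization.** The function $f:\mathbb R^d\to\mathbb R$ is $\ell$-strongly convex with $L$-Lipschitz gradient. Its minimizer is $x^*$, its minimum is $f^*$, and $f(0)-f^*\le\Delta$. Each oracle call uses an independent seed and returns $\widetilde g(x)$ with mean $\nabla f(x)$. For some $\sigma>0$ and all $x$, we assume the first condition below, and sometimes the stronger second one.

- **Bounded Variance:**
$$\mathbb E\|\widetilde g(x)-\nabla f(x)\|^2\le\sigma^2. \tag{2.1}$$
- **Light Tails:**
$$\mathbb E\exp\big(\|\widetilde g(x)-\nabla f(x)\|^2/\sigma^2\big)\le e. \tag{2.2}$$

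The agents know $n,T,\ell,L,\sigma,\Delta$. Under (2.1) alone, they also know the bound $b$. We write $\operatorname{clip}_D$ for projection onto the ball of radius $D$ about the origin.

## 3 The Robust Population SGD Algorithm

Let $N=2^J$ be the smallest power of two that is at least $6\sqrt\kappa$, and set

$$
\Lambda=\left\lceil\ln\left(T+\frac{T\ell\Delta}{\sigma^2}\right)\right\rceil,\qquad
\gamma=200\Lambda,\qquad W=200\gamma,\qquad K=16\Lambda .
$$

The clipping radii are proportional to

$$
\rho=\begin{cases}
12\sqrt W&\text{under (2.2)},\\
\max\{12\sqrt W,\ \beta^{-1/2}\}&\text{under (2.1) alone, if } b\ge1\quad\text{(the heavy case)},\\
e^{2\Lambda}&\text{under (2.1) alone, if } b=0 .
\end{cases}
$$

**Estimating Time and Averaging.** Agent $i$ has a counter $V^i$, initially zero, and is in *slot* $\lfloor V^i/W\rfloor$. A fixed calendar, given below, marks each slot as idle, sampling or averaging.

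An *averaging call* occupies $K$ consecutive slots and has a prescribed initial radius $D$. On entering it, the agent sets $v^i$ to its input and $a^i$ to zero. The final value of $v^i$ is its output. Messages contain $V^i$ and $v^i$.

```
1  upon each interaction of honest agent i with a partner reporting (V', v')
2      if i is in an averaging slot and V' lies in the same slot
3          a^i ← a^i + clip_D(v' − v^i)/(2W)
4      if V^i < V', or V^i = V' and i is first in the pair
5          if i is in a sampling slot, draw one gradient at the query point
6          V^i ← V^i + 1
7          if i has just left an averaging slot
8              v^i ← v^i + a^i;   a^i ← 0;   D ← D/2
```

**Algorithm 1:** One interaction. In a self-interaction the code runs once, with the agent first in the pair.

**Algorithm Description.** A *block of level $j$* is an interval $\{m2^j+1,\dots,(m+1)2^j\}\subseteq[N]$. Let $\mathcal D(k)$ be the partition of $[k]$ into blocks given by the binary expansion of $k$, with $\mathcal D(0)=\emptyset$. Let $I_k$ be its last block. For $0\le j<J$, blocks of level $j$ have step size

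$$
\eta_j=\eta\left(2-\frac{j+1}{J}\right),\qquad \eta=\frac1{4L}. \tag{3.1}
$$

There are $\Lambda$ epochs of $N$ iterations each. In epoch $r=1,\dots,\Lambda$, put

$$
p_r=\left\lceil\frac{2^{r-\Lambda}T}{8nNW}\right\rceil,\qquad B_r=Wp_r,\qquad
\sigma_I^2=\frac{\sigma^2}{B_r}\sum_{k\in I}k^2,\qquad \tau_I=\rho\sigma_I .
$$

An agent starts the first epoch at $x_0=0$, and each later epoch at its previous $x_N$. It performs iteration $k$ as follows, on its own copies of all variables.

1. *One idle slot.* Compute
$$
z_k=x_0-\sum_{I\in\mathcal D(k-1)}\eta_{\operatorname{level}(I)}\widehat S_I,\qquad
y_k=\frac{(k-1)x_{k-1}+2z_k}{k+1}. \tag{3.2}
$$
2. *$p_r$ sampling slots.* Each slot yields exactly $W$ gradients at $y_k$. For $w\in[W]$, let $\widetilde g_{k,w}$ be the mean of the $w$-th gradients of these slots.
3. *Local clipping.* For $I=\{k\}$ and $I=I_k$, form
$$Y_{I,w}=\sum_{m\in I}m\,\widetilde g_{m,w},\qquad Y_I=\frac1W\sum_wY_{I,w}.$$
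Let $c_I$ be the first $Y_{I,w}$ that lies within $8\sqrt W\sigma_I$ of more than half of these $W$ vectors, or zero if none does. Set $v_I=c_I+\operatorname{clip}_{2\tau_I}(Y_I-c_I)$.
4. *$K$ averaging slots.* For each of these blocks, run an averaging call with input $v_I$ and radius $7\tau_I$, and name the output $\widehat S_I$. The two calls run side by side, and there is only one if $I_k=\{k\}$. Then set
$$x_k=y_k-\widehat S_{\{k\}}/(kL). \tag{3.3}$$

The answer $X_T^i$ of agent $i$ is its final $x_N$, if it has finished and this point has norm at most $2\sqrt{2\Delta/\ell}$. Otherwise the answer is $0$. Running sums for one block per level suffice, so an agent stores $O(\Lambda\log 2\kappa)$ vectors.

## 4 The Convergence of Robust PopSGD in the Strongly Convex Case

Our main result is the following.

**Theorem 4.1.** *There are absolute constants $C_0,C$ with the following property. Let $f$ be $L$-smooth and $\ell$-strongly convex, with $f(0)-f^*\le\Delta$. Let $0\le b\le n/100$ and $T\ge C_0\,n\sqrt\kappa\,\Lambda^3$. Under (2.1), for every adversary and every honest agent $i$,*

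$$
\mathbb E[f(X_T^i)-f^*]\le\frac{C\sigma^2}{\ell T}\left(1+\Big(b+\frac{\Lambda b^2}{n}\Big)\log^2(2\kappa)\right). \tag{4.1}
$$

*Under (2.2),*

$$
\mathbb E[f(X_T^i)-f^*]\le\frac{C\sigma^2}{\ell T}\left(1+\frac{\Lambda b^2}{n}\log^2(2\kappa)\right). \tag{4.2}
$$

*The expectations are over all randomness, including the schedule.*

**Discussion.** By (4.2), the rate $O(\sigma^2/(\ell T))$ persists with up to $\sqrt{n/\Lambda}/\log(2\kappa)$ Byzantine agents, subject to $b\le n/100$. Theorem 5.1 shows that no algorithm keeps this rate for $b\gg\sqrt n$, and that the additional term $b$ in (4.1) is necessary.

For $b=0$, we recover the leading term of (1.1) with no logarithmic loss and no assumption on $M$. The parallel time needed to reach it drops from $n\kappa M^2/\sigma^2$ to $\sqrt\kappa\Lambda^3$. The guarantee also concerns each agent's own answer, whereas (1.1) concerns an average over agents and time.

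**Proof Overview.** We first show that the honest counters stay close under attack. Step 1 deduces that an averaging call produces near-agreement and moves the honest mean by only $O(\beta D)$. Step 2 shows that (3.2) tolerates such errors. The lemmas are proved in Appendix B.

**Notation and Preliminaries.** Fix the honest agent whose error we bound. Variables without an agent superscript belong to it. By treating some other honest agents as faulty, we may assume that exactly $b$ are faulty. Let $H$ be the honest set, $h=|H|$, and $\bar V$ the mean honest counter.

For large $C_0$, the length of the calendar in counter units is

$$
WN\sum_r(p_r+K+1)\le\frac{T}{4n}+WN\Lambda(K+2)\le\frac T{2n}. \tag{4.3}
$$

We also use $n,N,7\Lambda,NB_r\le T\le e^\Lambda$ and $\Delta e^{-\Lambda}\le\sigma^2/(\ell T)$.

**Time Estimates.**

**Lemma 4.2.** *With probability at least $1-e^{-3\Lambda}$, the following hold during the first $T$ steps.*

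*(a) Any two honest counters differ by at most $\gamma$.*

*(b) In any $u$ consecutive steps, each agent interacts at most $3\max\{u/n,\gamma\}$ times.*

*(c) In any $u\ge n\gamma$ consecutive steps, $\bar V$ grows by at least $0.97u/h$.*

*In particular, every honest agent completes the calendar.*

**Step 1: Concentration under Attack.**

**Lemma 4.3.** *With probability at least $1-2e^{-3\Lambda}$, the conclusions of Lemma 4.2 hold and every averaging call has the following property. If its initial radius is $D$, and its honest inputs have mean $\bar v$ and diameter at most $D$, then its honest outputs $o^i$ satisfy*

$$
\|o^i-o^j\|\le2^{-K}D,\qquad \|o^i-\bar v\|\le(4\beta+2^{-K})D. \tag{4.4}
$$

**Step 2: Regret and Risk Bound.** The next lemma is deterministic, so it allows the errors to be chosen with full knowledge of the trajectory.

**Lemma 4.4.** *Let $s_1,\dots,s_N$ and $\widehat S_I$ be arbitrary vectors, and put $S_I=\sum_{k\in I}s_k$. Define $z_k$ by (3.1) and (3.2). Then, for every $u$,*

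$$
\sum_{k=1}^N\langle s_k,z_k-u\rangle\le\frac{\|x_0-u\|^2}{2\eta}+\eta\sum_{k=1}^N\|s_k\|^2+2\eta J\sum_{k=1}^{N-1}\|\widehat S_{I_k}-S_{I_k}\|^2 .
$$

We apply it with $s_k=k(\nabla f(y_k)+\bar\xi_k)$, where $\bar\xi_k$ is the mean noise of the $hB_r$ honest gradients of iteration $k$. Conditioning on the success of the protocol would bias this noise, so we use a coupling.

**Lemma 4.5.** *There is a repaired run, obeying (3.2) and (3.3), that agrees with the real run with probability $1-O(e^{-3\Lambda})$ and has the following properties.*

*(a) Given $y_k$ and $z_k$, the vector $\bar\xi_k$ has mean zero and second moment at most $\sigma^2/(hB_r)$.*

*(b) Every estimate satisfies $\mathbb E\|\widehat S_I-S_I\|^2\le\psi\sigma_I^2$. Here $\psi=O(\beta+\Lambda\beta^2+T^{-2})$ in the heavy case, and $\psi=O(\Lambda\beta^2+T^{-2})$ otherwise.*

**Lemma 4.6.** *Let $\varepsilon_r$ be the expected suboptimality after epoch $r$ of the repaired run. Then*

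$$
\varepsilon_r\le\frac{\varepsilon_{r-1}}4+\frac{2N\sigma^2}{LB_r}\left(\frac1h+J^2\psi\right).
$$

Theorem 4.1 now follows. Since $\sum_r4^{r-\Lambda}/B_r\le16nN/T$, unrolling the recurrence gives

$$
\varepsilon_\Lambda\le4^{-\Lambda}\Delta+\frac{32N^2\sigma^2}{LT}\left(\frac nh+nJ^2\psi\right).
$$

We have $N^2/L\le144/\ell$, $J=O(\log2\kappa)$ and $nJ^2\le T^2$. Thus $\varepsilon_\Lambda$ satisfies (4.1) or (4.2), as appropriate.

It remains to return to the real run. Strong convexity gives $\|x^*\|\le\sqrt{2\Delta/\ell}$. A point of norm greater than $2\sqrt{2\Delta/\ell}$ therefore has suboptimality greater than $\Delta$, so replacing it by $0$ only helps. By smoothness, every possible answer has suboptimality at most $9\kappa\Delta$. The event that the two runs differ thus contributes $O(\kappa\Delta e^{-3\Lambda})=O(\sigma^2/(\ell T))$, because $\kappa\le e^{2\Lambda}$. ∎

## 5 Extensions

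**Matching Lower Bounds.** The next result adapts the classical contamination argument to our model; see Chen et al. (2018), Yin et al. (2018), and Alistarh, Allen-Zhu and Li (2018). Its proof is in Appendix C.

**Theorem 5.1.** *Let $0\le b<n$ and $T\ge2n\ln(10n)$. Consider any algorithm in which an agent draws at most one gradient per interaction. It may use identifiers, unlimited communication and a trusted server. For an absolute constant $c>0$, there are a one-dimensional instance satisfying (2.1) and an adversary such that some honest agent has expected error at least*

$$c\min\Big\{\Delta,\ \frac{\sigma^2}{\ell T}(1+b)\Big\}.$$

*Under (2.2), the same holds with $1+b^2/n$ in place of $1+b$.*

**Larger Fractions of Faults.** If the agents are told that $b>n/100$, each can run (3.2) and (3.3) alone, using its own unclipped sums. By (4.3), this takes at most $T/(2n)$ of its interactions, which it has except with probability $e^{-T/(8n)}$. Lemma 4.6 applies with $h=1$ and $\psi=0$, and gives error $O(n\sigma^2/(\ell T))$. With this fallback, (4.1) and (4.2) hold for all $b<n$.

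**The General Convex Case.** Suppose $f$ is only convex, $\|x^*\|\le R$ and $\epsilon\le LR^2$. Apply Theorem 4.1 to $f(x)+\epsilon\|x\|^2/(2R^2)$, which changes the suboptimality guarantee by at most $\epsilon/2$. Under (2.2), error $\epsilon$ is reached in

$$\widetilde O\left(\Big(1+\frac{b^2}n\Big)\frac{\sigma^2R^2}{\epsilon^2}+n\sqrt{\frac{LR^2}\epsilon}\right)$$

interactions. Under (2.1), replace $b^2/n$ by $b$.

## 6 Discussion and Future Work

Up to logarithmic factors, anonymous agents meeting at random achieve the same statistical rate against Byzantine faults as a trusted server that knows every worker. We have not closed the logarithmic gap in the fault term, and we do not know whether $\log^2(2\kappa)$ is necessary for agents with small memory.

The protocol stores more than PopSGD, needs bounds on $\sigma$ and $\Delta$, and has large constants. We have not tested it experimentally. Faults chosen during the execution, and interaction graphs other than the clique, remain open.

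## A Summary and Comparison of Results

The table gives the parallel time, or number of rounds, needed for error $\epsilon$. We write $\nu=\sigma^2/(\ell\epsilon)$, omit the initial-distance term of PopSGD, and take a constant spectral gap for synchronous gossip.

| Method | Model | Byzantine agents | Assumption | Time |
|---|---|---|---|---|
| PopSGD | population | no | (2.1), $M^2$ | $O(\nu/n+M\sqrt{\kappa/(\ell\epsilon)})$ |
| Sun and Yuan | synchronous gossip | no | (2.1) | $\widetilde O(\nu/n+\sqrt\kappa)$ |
| Alistarh, Allen-Zhu and Li | server, identifiers | yes | bounded noise | $\widetilde O(\nu/n+\beta^2\nu+\kappa)$ |
| Theorem 4.1 | population | yes | (2.1) | $O(\nu/n)+\widetilde O(\beta\nu+\sqrt\kappa)$ |
| Theorem 4.1 | population | yes | (2.2) | $O(\nu/n)+\widetilde O(\beta^2\nu+\sqrt\kappa)$ |

## B Complete Correctness Argument

Besides Chernoff bounds, we use two published inequalities for Euclidean vectors.

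**(F1)** (Pinelis, 1994.) If the $\zeta_t$ are independent and centered, $\|\zeta_t\|\le c$, and $\sum_t\mathbb E\|\zeta_t\|^2\le v$, then
$$\Pr\Big[\big\|\textstyle\sum_t\zeta_t\big\|\ge x\Big]\le2\exp\big(-x^2/(2v+2cx/3)\big).$$

**(F2)** (Juditsky and Nemirovski; see Ghadimi and Lan, 2013b, Lemma 2.3.) If the $\zeta_t$ are martingale differences with $\mathbb E[\exp(\|\zeta_t\|^2/c_t^2)\mid\text{past}]\le e$ for constants $c_t$, then for $x\ge0$,
$$\Pr\Big[\big\|\textstyle\sum_t\zeta_t\big\|\ge\sqrt2(1+x)\big(\sum_tc_t^2\big)^{1/2}\Big]\le e^{-x^2/3}.$$

**Proof of Lemma 4.2.** All sums below are over honest agents. Define

$$P=\sum_i1.1^{V^i},\quad Q=\sum_i1.1^{-V^i},\quad \Psi=PQ,\quad p_i=\frac{1.1^{V^i}}P,\quad q_i=\frac{1.1^{-V^i}}Q .$$

At most one honest counter increases in a step. If that of agent $i$ does, then $\Psi$ is multiplied by

$$(1+p_i/10)(1-q_i/11)\le1+p_i/10-q_i/11 .$$

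In an honest pair, the agent that increments has the smaller $p$ and the larger $q$. When $i$ meets a faulty agent, the factor is at most $1+p_i/10$, whatever the message.

Write $\mu(p)=\sum_{i,j}\min(p_i,p_j)\le h$, and note that $\sum_{i,j}\max(q_i,q_j)=2h-\mu(q)$. The next value $\Psi'$ then satisfies

$$
n^2\,\mathbb E\Big[\frac{\Psi'}\Psi-1\,\Big|\,\text{history}\Big]\le\frac{\mu(p)+\mu(q)+2b}{10}-\frac{2h}{11}. \tag{B.1}
$$

Suppose $\Psi\ge100h^2$, and let agent $m$ have a median counter. Since $p_mq_m=1/\Psi$, one of the two factors, say $p_m$, is at most $1/(10h)$. Then at least $h/2$ indices $j$ have $p_j\le1/(10h)$. The sum $\sum_i\min(p_i,p_j)$ is at most $1/10$ for these $j$, and at most $1$ for the others. Hence $\mu(p)\le0.55h$. The case of $q_m$ is symmetric, so in both cases $\mu(p)+\mu(q)\le1.55h$. As $b\le h/99$, the right side of (B.1) is negative.

If instead $\Psi<100h^2$, then $\Psi'\le1.1\Psi\le\Psi+10h^2$. Thus $\Psi_t+10h^2(T-t)$ is a nonnegative supermartingale for $t\le T$, with initial value at most $11h^2T$. A gap exceeding $\gamma$ forces $\Psi>1.1^\gamma$. By the maximal inequality, (a) fails with probability at most $11e^{3\Lambda}1.1^{-\gamma}\le11e^{-16\Lambda}$.

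An agent takes part in each step with probability at most $2/n$. For $u\ge n\gamma$, it exceeds $3u/n$ interactions in a given interval of length $u$ with probability at most $e^{-\gamma/6}$. A union bound over at most $nT^2$ choices proves (b), since shorter intervals can be enlarged.

By (b), at most $3\beta u\le0.03u$ of $u\ge n\gamma$ consecutive steps involve a faulty agent. Every other step increases $h\bar V$ by exactly one, which proves (c). At time $T$, every honest counter is therefore at least $0.97T/n-\gamma\ge T/(2n)$. This suffices by (4.3). ∎

**Proof of Lemma 4.3.** Consider one averaging slot $s$, with current radius $D$. Suppose the values $v^i$ with which the honest agents enter it have mean $\bar v$ and diameter at most $D$. We show that the slot halves this diameter bound and moves the mean by at most $2\beta D$.

*Timing.* Let $t_0$ be the first time at which some honest counter reaches $sW$. Let $t_1$ and $t_2$ be the first times at which all honest counters have reached $sW$ and $(s+1)W$. On the event of Lemma 4.2,

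$$\bar V(t_0)\ge sW-\gamma,\qquad sW\le\bar V(t_1)\le sW+\gamma,\qquad\bar V(t_2)\le(s+1)W+\gamma .$$

Call the $U=h(W-2\gamma)$ steps after $t_1$ the *core*. The mean $\bar V$ grows by at most $1/h$ per step. By (a), all honest agents are therefore in slot $s$ at the start of every core step. By (c) and $W=200\gamma$,

$$t_1-t_0\le2.1n\gamma,\qquad t_2-t_1-U\le\frac{h(W+\gamma)}{0.97}-U\le9.3n\gamma,\qquad t_2-t_0\le1.05hW .$$

By (b), an agent has at most $3(2.1+9.3)\gamma\le0.18W$ interactions in this slot outside the core.

*The mean.* When two honest agents meet, their contributions to this slot's accumulators are opposite, or both absent. By (b), at most $3.15\beta hW$ steps between $t_0$ and $t_2$ involve a faulty agent. Each changes the honest sum by at most $D/(2W)$. So the mean moves by at most $2\beta D$.

*The diameter.* Condition only on the history up to the stopping time $t_1$. This fixes all the entry values, and the next $U$ pairs are independent and uniform. Fix $i\in H$. For a core step $t$, let $\zeta_t=(v^j-v^i)/(2W)$ if $i$ meets an honest agent $j$, and let $\zeta_t=0$ otherwise. Then

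$$\sum_t\mathbb E\zeta_t=\lambda(\bar v-v^i),\qquad\lambda=\frac{h^2(W-2\gamma)}{n^2W}\in[0.97,1].$$

Apply (F1) to the centered variables, with $c=D/W$ and $v=D^2/(2W)$. The sum lies within $D/20$ of its mean, except with probability $2e^{-W/420}$. The number of core steps in which $i$ meets a faulty agent is binomial with mean at most $W/50$. It exceeds $W/25$ with probability at most $e^{-W/150}$.

Intersect these events with that of Lemma 4.2. Differences between honest values are not clipped, and every other contribution has norm at most $D/(2W)$. The distance from the new value of $i$ to $\bar v$ is therefore at most

$$0.03D+0.05D+\frac{0.18W+0.04W}{2W}D<\frac D4 .$$

So the new diameter is at most $D/2$.

By (4.3), there are at most $T$ choices of agent, slot and call, so the additional failure probability is below $e^{-3\Lambda}$. Induction over the $K$ slots gives a final diameter of at most $2^{-K}D$, where $D$ is now the initial radius. The mean moves by at most $2\beta(D+D/2+\cdots)\le4\beta D$ in total. This proves (4.4). ∎

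**Proof of Lemma 4.4.** Put $e_I=\widehat S_I-S_I$, and let $Q_j$ be the sum of $\|S_I\|^2$ over the blocks of level $j$. For $j<J$, these blocks form sibling pairs $(I,I')$, with $I$ on the left. For $k\le N$, a block belongs to $\mathcal D(k-1)$ exactly when it is a left sibling $I$ and $k\in I'$. Therefore

$$
\sum_k\langle s_k,z_k-x_0\rangle=-\sum_{j=0}^{J-1}\eta_j\sum_{(I,I')\text{ of level }j}\langle S_I+e_I,\,S_{I'}\rangle .
$$

At level $j$, we have $2\sum\langle S_I,S_{I'}\rangle=Q_{j+1}-Q_j$. Since $\eta_j\le2\eta$, we also have

$$-\eta_j\langle e_I,S_{I'}\rangle\le\frac\eta{2J}\|S_{I'}\|^2+2\eta J\|e_I\|^2 .$$

Set $\eta_{-1}=2\eta$, so that $\eta_j+\eta/J=\eta_{j-1}$. Level $j$ then contributes at most

$$\frac{\eta_{j-1}}2Q_j-\frac{\eta_j}2Q_{j+1}+2\eta J\sum_{(I,I')\text{ of level }j}\|e_I\|^2 .$$

The first two terms telescope to $\eta Q_0-\eta Q_J/2$. The left siblings are exactly $I_1,\dots,I_{N-1}$. Finally, add the inequality $\langle S_{[N]},x_0-u\rangle\le\eta Q_J/2+\|x_0-u\|^2/(2\eta)$. ∎

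The noise sums of different agents are dependent, because later query points depend on earlier samples. The following observation replaces independence.

**Lemma B.1.** *Let $(\mathcal G_k)$ be a filtration, and let $Z^a=\sum_k\zeta_k^a$ be finite sums, for $a\in[m]$. Suppose that $\zeta_k^1,\dots,\zeta_k^m$ are $\mathcal G_{k+1}$-measurable. Suppose also that, given $\mathcal G_k$, they are independent and centered, with second moments at most a constant $v_k$. Then, for $c\ge0$,*

$$\mathbb E\prod_a\big(c+\|Z^a\|^2\big)\le\Big(c+\sum_kv_k\Big)^m .$$

*Proof.* For $\mathcal G_k$-measurable vectors $R^a$, conditional independence gives

$$\mathbb E\Big[\prod_a(c+\|R^a+\zeta_k^a\|^2)\,\Big|\,\mathcal G_k\Big]\le\prod_a(c+v_k+\|R^a\|^2).$$

Apply this from the last index to the first. ∎

**Proof of Lemma 4.5.** For an honest agent $i$ and a block $I$, write

$$\theta_I^i=\sum_{k\in I}k\nabla f(y_k^i),\qquad Z_I^i=Y_I^i-\theta_I^i .$$

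Call an iteration *successful* if the following hold for each of its blocks $I$.

1. All honest agents finish the iteration by time $T$, and their counters stay within $\gamma$ of each other until they do.
2. $\|c_I^i-\theta_I^i\|\le\tau_I$ for all $i\in H$.
3. Outside the heavy case, $\|Z_I^i\|\le\tau_I$ for all $i\in H$.
4. The outputs satisfy (4.4) with $D=7\tau_I$.

*The repaired run.* Number the iterations $q=1,\dots,\Lambda N$ across epochs, and assign an independent seed in advance to every honest gradient in the calendar. Let $\mathcal G_q$ be generated by the whole schedule, the adversary's coins, and the seeds of iterations before $q$. Let $E_q$ be the event that all iterations before $q$ succeed.

Stop the real run as soon as all honest agents have finished iteration $q-1$, or the counter gap exceeds $\gamma$, or time $T$ is reached. Iteration $q$ begins with an idle slot of length $W>\gamma$, so no seed of iteration $q$ or later has been used. The stopped run is therefore $\mathcal G_q$-measurable, and $E_q\in\mathcal G_q$.

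The repaired run uses (3.2), (3.3) and the assigned seeds. In iteration $q$, it takes the real estimates $\widehat S_I^i$ if $E_{q+1}$ holds. Otherwise it gives every honest agent the exact vector $S_I$ of the repaired run. By induction, its points $y^i,z^i$ in iteration $q$ are $\mathcal G_q$-measurable, and they equal the real points on $E_q$. Given $\mathcal G_q$, the gradient noises of iteration $q$ are thus independent and centered. This proves (a).

*Noise in the repaired run.* Apply Lemma B.1 to the $W$ vectors $Y_{I,w}^i-\theta_I^i$, with $c=\sum_kv_k=W\sigma_I^2$. If at least half of them have norm above $4\sqrt c$, the product is at least $17^{W/2}c^W$. By Markov's inequality, this has probability at most $2^W/17^{W/2}\le2^{-W}$.

Otherwise, a majority of the $Y_{I,w}^i$ lie within $4\sqrt c$ of $\theta_I^i$, so an admissible centre exists. Any admissible centre is within $8\sqrt c$ of a member of that majority. Hence $\|c_I^i-\theta_I^i\|\le12\sqrt W\sigma_I\le\tau_I$.

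The inequality in condition 3 fails with probability at most $e^{-W/3}$ under (2.2), by (F2). When $\rho=e^{2\Lambda}$, it fails with probability at most $e^{-4\Lambda}$, by Chebyshev's inequality. There are at most $T$ choices of agent, iteration and block. So conditions 2 and 3 hold throughout the repaired run with probability $1-O(e^{-3\Lambda})$.

*Agreement of the query points.* On $E_q$, the earlier estimates of any two honest agents differ by at most $\delta=7\rho\sigma N^{3/2}2^{-K}$. By (3.2) and (3.3), the largest disagreement so far between corresponding iterates grows by at most $(J/2+1)\delta/L\le J\delta/L$ per iteration. Since $\rho\le e^{2\Lambda}$ and $2^{-K}\le e^{-11\Lambda}$, all query points up to iteration $q$ satisfy

$$L\|y^i-y^j\|\le\Lambda NJ\delta\le\sigma/T^2 .$$

By Cauchy–Schwarz, the blocks of iteration $q$ then satisfy

$$
\|\theta_I^i-\theta_I^j\|\le\frac\sigma{T^2}\sum_{k\in I}k\le\frac{\sqrt{NB_r}}{T^2}\sigma_I\le\frac{\sigma_I}T. \tag{B.2}
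$$

*All iterations succeed.* Assume the event of Lemma 4.3, and that conditions 2 and 3 hold throughout the repaired run. Suppose $E_q$ holds. Then the real inputs of iteration $q$ equal the repaired ones, and condition 2 gives $\|v_I^i-\theta_I^i\|\le3\tau_I$. By (B.2), these inputs have diameter at most $7\tau_I$. Lemma 4.3 supplies conditions 1 and 4, so $E_{q+1}$ holds. By induction, the two runs agree with probability $1-O(e^{-3\Lambda})$.

*The estimation error.* Let $I$ be a block of iteration $q$. Outside $E_{q+1}$, its error in the repaired run is zero. On $E_{q+1}$, condition 2 gives

$$\|v_I^i-Y_I^i\|=\big(\|Y_I^i-c_I^i\|-2\tau_I\big)_+\le R_i,\qquad R_i:=\big(\|Z_I^i\|-\tau_I\big)_+ .$$

Also, $S_I=\theta_I+h^{-1}\sum_iZ_I^i$. Combining (4.4), (B.2) and $7\rho2^{-K}\le1/T$, we obtain

$$
\|\widehat S_I-S_I\|\le28\beta\rho\sigma_I+\frac{2\sigma_I}T+\frac1h\sum_{i\in H}R_i. \tag{B.3}
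$$

Outside the heavy case, the last term vanishes on $E_{q+1}$, and $\beta^2\rho^2=O(\Lambda\beta^2)$.

In the heavy case, use $R_i\le\min\{\|Z_I^i\|,\ \|Z_I^i\|^2/(4\tau_I)\}$. Lemma B.1 with $c=0$ gives $\mathbb E\|Z_I^i\|^2\le\sigma_I^2$, and $\mathbb E\big[\|Z_I^i\|^2\|Z_I^j\|^2\big]\le\sigma_I^4$ for $i\ne j$. Since $\beta\ge1/n$ and $\rho^2\ge1/\beta$,

$$\mathbb E\Big(\frac1h\sum_iR_i\Big)^2\le\sigma_I^2\Big(\frac1h+\frac1{16\rho^2}\Big)\le2\beta\sigma_I^2 .$$

Here $\beta^2\rho^2\le\beta+144W\beta^2$. Squaring (B.3) and taking expectations proves (b). ∎

**Proof of Lemma 4.6.** By Lemma 4.5 and induction, all iterates have finite second moments. Write $g_k=\nabla f(y_k)$, $\widehat g_k=\widehat S_{\{k\}}/k$ and $A_k=k(k+1)/2$. By (3.2), $A_ky_k=A_{k-1}x_{k-1}+kz_k$. Convexity and smoothness give, respectively,

$$A_k(f(y_k)-f^*)\le A_{k-1}(f(x_{k-1})-f^*)+k\langle g_k,z_k-x^*\rangle,$$

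$$f(x_k)\le f(y_k)-\frac{\|g_k\|^2}{2L}+\frac{\|\widehat g_k-g_k\|^2}{2L}.$$

We have $k^2/2\le A_k\le k^2$ and $k(\widehat g_k-g_k)=k\bar\xi_k+e_{\{k\}}$, where $e_I=\widehat S_I-S_I$. Summing over $k$ yields

$$
A_N(f(x_N)-f^*)\le\sum_kk\langle g_k,z_k-x^*\rangle-\sum_k\frac{k^2\|g_k\|^2}{4L}+\sum_k\frac{k^2\|\bar\xi_k\|^2+\|e_{\{k\}}\|^2}L. \tag{B.4}
$$

By Lemma 4.5(a), the first sum has the same expectation as $\sum_k\langle s_k,z_k-x^*\rangle$, and

$$\mathbb E\|s_k\|^2\le k^2\,\mathbb E\|g_k\|^2+\frac{k^2\sigma^2}{hB_r}.$$

Put $\Sigma=\sigma_{[N]}^2\le NA_N\sigma^2/B_r$. Blocks of one level are disjoint, so $\sum_{k<N}\sigma_{I_k}^2\le J\Sigma$.

Now apply Lemma 4.4 with $u=x^*$. Since $\eta=1/(4L)$, the terms in $\|g_k\|^2$ cancel against the second sum in (B.4). This leaves

$$A_N\varepsilon_r\le2L\,\mathbb E\|x_0-x^*\|^2+\frac\Sigma L\Big(\frac5{4h}+\frac{J^2\psi}2+\psi\Big)\le4\kappa\,\varepsilon_{r-1}+\frac{2\Sigma}L\Big(\frac1h+J^2\psi\Big).$$

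Divide by $A_N$, and use $A_N\ge N^2/2\ge18\kappa$. ∎

## C Lower Bound Analysis

**Proof of Theorem 5.1.** For a distribution $P$ on $\mathbb R$ with mean $\mu$, consider

$$f(x)=\frac\ell2x^2-\mu x,\qquad\widetilde g(x)=\ell x-\xi,\qquad\xi\sim P .$$

We use two distributions $P_0,P_1$, with means $0$ and $\mu$. In each construction below, we decrease $\mu$ if necessary so that $\mu^2\le2\ell\Delta$. This makes both instances admissible, and accounts for the minimum in the theorem. Call an answer *bad* if its error is at least $\mu^2/(8\ell)$. Every answer is bad for at least one of the two instances.

Give each agent a tape of $m=\lceil4T/n\rceil$ samples. By a Chernoff bound, the probability that some agent has more than $m$ interactions is at most $ne^{-2T/(3n)}\le1/10$. Faulty agents will follow the algorithm, but on forged tapes. Let $\widehat x$ be the answer of agent 1, set to zero if some agent has more than $m$ interactions. Then $\widehat x$ is a fixed function of the tapes, the schedule and the algorithm's coins.

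*The term without faults.* Take Gaussians of variance $\sigma^2/4$, which satisfy (2.2), and $\mu=\sigma/(2\sqrt{nm})$. By Pinsker's inequality, the two joint laws of the tapes are at total variation distance at most $1/2$. For one of the instances, the real answer is therefore bad with probability at least $1/4-1/10$. This gives error $\Omega(\sigma^2/(\ell T))$.

*The term with faults.* Let $b\ge1$. Suppose the tape laws $P_0^m,P_1^m$ have densities $\pi_0,\pi_1$ and total variation distance $\delta\le\beta/10$. In instance $a\in\{0,1\}$, make each agent faulty independently with probability $\delta/(1+\delta)$. A faulty agent draws its tape from the density $(\pi_{1-a}-\pi_a)_+/\delta$.

In both instances, the tapes are then independent with density $\max(\pi_0,\pi_1)/(1+\delta)$. So $\widehat x$ is bad with probability at least $1/2$ in one of them. Each of the following has probability at most $1/10$:

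- more than $b$ agents are faulty;
- agent 1 is faulty;
- some agent has more than $m$ interactions.

By averaging, some fixed faulty set of size at most $b$, not containing agent 1, makes the real answer bad with probability at least $1/5$. The expected error is then at least $\mu^2/(40\ell)$.

Under (2.1), let $P_0$ be the point mass at zero. Let $P_1$ put mass $p=\beta/(10m)$ at $\mu/p$ and the rest at zero, with $\mu=\sigma\sqrt p$. Its variance is at most $\sigma^2$, and $\delta\le mp=\beta/10$. Here $\mu^2=\Omega(\sigma^2b/T)$.

Under (2.2), take Gaussians of variance $\sigma^2/4$ and $\mu=\beta\sigma/(10\sqrt m)$. Pinsker's inequality gives $\delta\le\mu\sqrt m/\sigma=\beta/10$. Here $\mu^2=\Omega(\sigma^2b^2/(nT))$.

Taking the larger of the bounds with and without faults completes the proof. ∎
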